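# On cutting Metropolis type diffusions out of a single exploratory trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diaconis and Miclo defined the Metropolis diffusion associated with an exploratory diffusion and a target law by minimizing a relative entropy rate $\widetilde d$, and asked what $\widetilde d$ means for simulation. We determine how far their definition can be turned into a rejection procedure, which deletes time from one exploratory trajectory and keeps the rest in place and in order. For smooth elliptic diffusions on a compact connected manifold, a generator other than the exploratory one can be obtained exactly in this way if and only if $\widetilde d$ is finite and the dimension is at most three. The expected length consumed can then be made linear in the length produced, without additional randomness. In dimension $n\ge4$ we consider Brownian motion on the flat torus, with a prescribed starting point, and allow mismatches of size $\epsilon$ at the cuts. When $\epsilon\to0$ and afterwards $T\to\infty$, the length needed to approximate $T$ units of the target diffusion has a sharp threshold at $\widetilde d^{\,2}T/(4p_\epsilon)$. Here $p_\epsilon$ is the capacity per unit time of the Wiener sausage of radius $\epsilon$.

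*Key words and phrases.* Metropolis algorithms, relative entropy, exact simulation, double points, Skorokhod embedding, Wiener sausage, branching processes.

## 1. Introduction

The Metropolis algorithm (Metropolis et al., 1953) makes an exploratory Markov chain reversible for a given law $\pi$ by rejecting some of its moves. Billera and Diaconis (2001) described it as an $L^1$ projection, and Diaconis and Miclo (2009) carried this viewpoint to continuous time by projecting in trajectorial relative entropy. Their definition covers diffusions, but in that case it no longer rejects anything. After their Proposition 1.3, they also asked for a result relating the entropy to the difficulty of simulating one process from the other, or to the additional randomness required. This paper determines when rejection can be carried out on the exploratory trajectory itself, and studies its cost.

Here is their diffusion framework. Let $S$ be a compact connected smooth manifold of dimension $n$, without boundary, and let $\mathcal L$ be the set of smooth elliptic diffusion generators on $S$. The exploratory generator $L\in\mathcal L$ induces a Riemannian structure in which $L=\triangle/2+\langle b,\nabla\cdot\rangle$. Write $M\sim L$ if $M=L+\langle v,\nabla\cdot\rangle$ for a vector field $v$. If $M\in\mathcal L$ has invariant law $\pi$, its relative entropy per unit time with respect to $L$ is

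$$\widetilde d(M,L):=\begin{cases}\frac12\int|v|^2\,d\pi,&\text{if } M\sim L,\\ +\infty,&\text{otherwise.}\end{cases}$$

For a smooth positive $\pi$, the minimizer among $\pi$-reversible generators is the Metropolis generator $L_\pi:=(\triangle+\langle\nabla\ln\pi,\nabla\cdot\rangle)/2$.

For an irreducible finite chain, rejection can be performed on a recorded trajectory: when a move out of $x$ is refused, delete everything until the next visit to $x$. To extend this idea, let $K\subset\mathbb R_+$ be a set of kept times, of infinite Lebesgue measure, and put

$$\theta(t):=\inf\{u\ge0:\ |K\cap[0,u]|>t\}.$$

We say that $M$ *can be cut out of* $L$ if there are an $L$-diffusion $X$ and a jointly measurable random set $K$ such that $X\circ\theta$ has the law of an $M$-diffusion. The set $K$ may depend on the whole of $X$ and on further randomness.

In dimension at least two, a diffusion never returns to a prescribed point, so the finite recipe fails. The actual obstruction nevertheless appears only in dimension four.

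**Theorem 1.1.** *Let $L,M\in\mathcal L$ be distinct. Then $M$ can be cut out of $L$ if and only if $\widetilde d(M,L)<\infty$ and $n\le3$.*

The positive part holds in a stronger form.

**Theorem 1.2.** *Let $n\le3$ and $M\sim L$, and let $X$ be an $L$-diffusion with any initial law. There is a locally finite union of intervals $K$, which is a function of $X$ alone, such that $X\circ\theta$ is a stationary $M$-diffusion. For a constant $C=C(L,M)$,*

$$\forall\,T\ge0,\qquad \mathbf E[\theta(T)]\le C(1+T),$$

*and the expected number of jumps of $\theta$ in $[0,T]$ satisfies the same bound.*

Thus a Brownian trajectory on a compact surface or three-manifold contains an exact stationary Langevin trajectory for every smooth positive target. It is revealed by deleting an initial segment and a sequence of loops. Linear growth is optimal, since $\theta(T)\ge T$.

In higher dimension the cuts must be approximate, and the value of $\widetilde d$ then determines their cost. Let $n\ge4$, and let $\operatorname{cap}$ be the Newtonian capacity associated with the Green function of standard Brownian motion in $\mathbb R^n$. The capacity of the Wiener sausage of radius 1 and duration $t$ is almost surely equivalent, as $t\to\infty$, to a positive constant times $t$ if $n\ge5$ (van den Berg et al., 2018), and to a positive constant times $t/\ln t$ if $n=4$ (Asselah et al., 2019). By scaling, there is $c_n\in(0,\infty)$ such that the sausage $\mathcal W_\epsilon[0,t]$ of radius $\epsilon$ satisfies

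$$\frac{\operatorname{cap}(\mathcal W_\epsilon[0,t])}{p_\epsilon}\xrightarrow[\epsilon\to0]{}t\ \text{ in probability},\qquad p_\epsilon:=\begin{cases}c_4/\ln(1/\epsilon),&n=4,\\ c_n\epsilon^{n-4},&n\ge5.\end{cases}\tag{1.1}$$

Take $S=\mathbb R^n/\mathbb Z^n$, $L=\triangle/2$ and $M\sim L$. Let $X$ and $Y$ be diffusions with generators $L$ and $M$, both started at a fixed point $x_0$. Denote by $\Pi_{\epsilon,\delta}(T,U)$ the supremum, over all joint laws of $(X,K,Y)$, of the probability that the following three conditions hold:

- $\theta(T)\le U/p_\epsilon$;
- $\operatorname{dist}(X_{\theta(t-)},X_{\theta(t)})\le\epsilon$ for all $t\le T$, with $\theta(0-):=0$;
- $\operatorname{dist}(X_{\theta(t)},Y_t)\le\delta$ for all $t\le T$.

**Theorem 1.3.** *In this flat setting with $n\ge4$, for all $T,U>0$,*

$$\lim_{\delta\to0}\liminf_{\epsilon\to0}\Pi_{\epsilon,\delta}(T,U)=\lim_{\delta\to0}\limsup_{\epsilon\to0}\Pi_{\epsilon,\delta}(T,U)=:\Pi(T,U).$$

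*Furthermore, for $\rho>0$,*

$$\lim_{T\to\infty}\Pi(T,\rho T)=\begin{cases}0,&\text{if }\rho<\widetilde d(M,L)^2/4,\\ 1,&\text{if }\rho>\widetilde d(M,L)^2/4.\end{cases}$$

The cost is therefore proportional to the *square* of the entropy rate, even for procedures which see the entire trajectory in advance. This also gives a simulation meaning to the variational definition of $L_\pi$. If $M$ preserves $\pi$, then $v=\frac12\nabla\ln\pi+v'$ with $\operatorname{div}(\pi v')=0$, so that

$$\widetilde d(M,L)=\frac18\int|\nabla\ln\pi|^2\,d\pi+\frac12\int|v'|^2\,d\pi.$$

In the setting of Theorem 1.3, $L_\pi$ thus has the smallest threshold among all $M\sim L$ preserving $\pi$, reversible or not.

Earlier interpretations of relative entropy involve costs which are exponential in it: see Chatterjee and Diaconis (2018) for importance sampling, and Chazottes et al. (2006) for waiting times of consecutive blocks. Exact rejection samplers on path space (Beskos and Roberts, 2005; Chen et al., 2026) need fresh proposals from a chosen state. So do the backtracking samplers of Sinclair and Jerrum (1989) and Rohatgi et al. (2025), from which we take the idea of retreating along the current path according to a likelihood ratio. A single trajectory provides no such proposals when $n\ge2$.

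The closest deletion results that we know are one-dimensional: Poisson pruning of excursions gives a drift to reflected Brownian motion (Abraham and Serlet, 2002, following Aldous and Pitman, 1998). Deletion without additional randomness was studied for Poisson processes by Angel et al. (2011). We know of no earlier version of Theorem 1.2 for $n=2,3$, nor of Theorem 1.3.

Section 2 constructs the procedure of Theorem 1.2, and Section 3 completes the proof of Theorem 1.1. Section 4 proves Theorem 1.3. Two appendices supply the potential theory. Standard heat kernel bounds on compact manifolds are used freely, and $C$ denotes a constant which may change from line to line.

## 2. Exact rejection in dimension at most three

A diffusion with $n\le3$ can be stopped at a random point of a previous piece of trajectory, provided the law of that point is sufficiently spread along the piece. We first build an exact backtracking procedure whose return times have densities, and then implement it on $X$.

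Let $M=L+\langle v,\nabla\cdot\rangle$ have invariant law $\pi$. Let $\mathbb P$ and $\mathbb Q$ be the laws of the $L$- and $M$-diffusions started from $\pi$, on the canonical space with filtration $(\mathcal F_t)$. By Girsanov's theorem they are equivalent on each $\mathcal F_t$. The density $Z_t$ of $\mathbb Q$ is a positive continuous $\mathbb P$-martingale, and

$$\ln Z_t=N_t+\frac12\int_0^t|v|^2(\omega_s)\,ds,\qquad\langle N\rangle_t=\int_0^t|v|^2(\omega_s)\,ds,\tag{2.1}$$

where $N$ is a $\mathbb Q$-martingale. We use versions for which $Z_t$ depends only on $\omega|_{[0,t]}$.

Put $\kappa:=2+8\|v\|_\infty^2$ and define $\xi$ by

$$\xi_t=1+\int_0^t(\beta_s-\kappa)\,ds-\ln Z_t,\qquad\beta_s:=\kappa\Big(\frac1{\xi_s}+\frac12\Big).$$

This is an ordinary differential equation for $\xi+\ln Z$, uniquely solvable until $\xi$ reaches 0.

**Lemma 2.1.** *Under $\mathbb P$ and $\mathbb Q$, $\xi$ never reaches $0$. Moreover $\sup_t\mathbb Q[e^{8\xi_t}+\xi_t^{-6}]<\infty$.*

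*Proof:* Under $\mathbb Q$, Itô's formula gives $e^{8\xi}+\xi^{-6}$ the drift

$$e^{8\xi}\big(8\kappa/\xi-4\kappa+28|v|^2\big)+(21|v|^2-6\kappa)\xi^{-8}+3(\kappa+|v|^2)\xi^{-7}.$$

By the choice of $\kappa$, this is at most $C-e^{8\xi}-\xi^{-6}$. Localization yields both assertions under $\mathbb Q$, and local equivalence transfers the first to $\mathbb P$. $\square$

Set

$$w:=e^{-\xi},\qquad\Lambda:=Z/w,\qquad h:=\frac{\beta}{1-w},\qquad H_t:=\int_0^th_s\,ds.$$

Then $\Lambda_0=e$, $\Lambda>Z$, and

$$\Lambda'=(\beta-\kappa)\Lambda,\qquad h(\Lambda-Z)=\beta\Lambda,\qquad1\le h\le C(1+\xi^{-2}).\tag{2.2}$$

The procedure runs in rounds. Round $j$ starts with a kept path of length $s_j$. For $j=0$, this is a single point with law $\pi$. A round has two steps.

**(a)** Extend the kept path as an $L$-diffusion during an independent exponential time of rate $\kappa$. Call the result $\omega^j$ and its length $t_j$.

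**(b)** Compute $h$ along $\omega^j$. Draw $s_{j+1}$ with the defective density $h_se^{H_s-H_{t_j}}$ on $(0,t_j)$, and keep only $\omega^j|_{[0,s_{j+1}]}$. With the remaining probability $e^{-H_{t_j}}$, discard everything, set $s_{j+1}=0$ and draw a new point from $\pi$.

If step (b) is applied to a path $\omega$ of length $t$, the next round starts from a point with law

$$\nu_t:=\int_0^th_se^{H_s-H_t}\,\delta_{\omega_s}\,ds+e^{-H_t}\pi.$$

The time needed to reach this law is controlled by its potential. Let $\mu$ be the invariant law of $L$, let $R:=\int_0^\infty e^{-t}e^{tL}\,dt$, and let $\Phi(\nu)\in[1,\infty]$ be the smallest constant such that $\nu R\le\Phi(\nu)\mu$. Heat kernel bounds give

$$\Phi(\nu)\le C\quad(n=1),\qquad\Phi(\nu)\le C\sup_y\int\frac{\nu(dz)}{\operatorname{dist}(z,y)}\quad(n=2,3).\tag{2.3}$$

Fix $T>0$ and write $G_t:=\exp(-\int_T^{t\vee T}h_sw_s\,ds)$. The dimension is used only in the next estimate.

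**Lemma 2.2.** *With $C$ independent of $t$ and $T$,*

$$\mathbb P\big[\Lambda_t\,\Phi(\nu_t)\sqrt{G_t}\big]\le C\,(1+(t-T)_+)^{-2}.$$

*Proof:* We first show that $\sup_t\mathbb Q[\Phi(\nu_t)^2]<\infty$. Only $n=2,3$ need an argument. From any starting point, the mean time spent in a ball of radius $r\le1$ before time 1 is at most $Cr^{7/4}$. By Kac's moment formula, the $L^{16}$ norm of this time has a bound of the same form. Covering $S$ by $O(r^{-3})$ balls, we find that its supremum over all centres has $L^{16}$ norm at most $Cr^{25/16}$. Since $25/16>3/2$, summation over dyadic radii gives

$$\sup_y\int_0^1\operatorname{dist}(\omega_s,y)^{-3/2}\,ds\in L^{16}(\mathbb Q).$$

By (2.3), Hölder's inequality and $h\ge1$, we have $\Phi(\nu_t)\le C+CI_1^{1/3}I_2^{2/3}$, where

$$I_1:=\int_0^te^{s-t}h_s^3\,ds,\qquad I_2:=\sup_y\int_0^te^{s-t}\operatorname{dist}(\omega_s,y)^{-3/2}\,ds.$$

Lemma 2.1 bounds $\mathbb Q[I_1]$, and stationarity bounds $\mathbb Q[I_2^4]$, uniformly in $t$. The claim follows from $\mathbb Q[I_1^{2/3}I_2^{4/3}]\le\mathbb Q[I_1]^{2/3}\mathbb Q[I_2^4]^{1/3}$.

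Next, for $t>T$, Jensen's inequality gives

$$\int_T^th_sw_s\,ds\ge(t-T)\Big(\frac1{t-T}\int_T^te^{8\xi_s}\,ds\Big)^{-1/8}.$$

As $e^{-x}\le Cx^{-8}$, we get $\mathbb Q[G_t^2]\le C(1+(t-T)_+)^{-8}$. The quantity to be bounded equals $\mathbb Q[e^{\xi_t}\Phi(\nu_t)\sqrt{G_t}]$, so Hölder's inequality with exponents $4,2,4$ concludes. $\square$

We write $\mathbf P,\mathbf E$ for the procedure itself. Say that round $j$ *passes at* $t$ if $s_j\le t<t_j$.

**Lemma 2.3.** *For every progressive process $F\ge0$ and every $t\ge0$,*

$$\mathbf E\sum_jF_{s_j}(\omega^j)\le\mathbb P\Big[\Lambda_0F_0+\int_0^\infty\beta_s\Lambda_sF_s\,ds\Big],\tag{2.4}$$

$$\mathbf E\sum_j\mathbb 1_{s_j\le t<t_j}F_t(\omega^j)\le\mathbb P[\Lambda_tF_t],\qquad\mathbf E\sum_jF_{t_j}(\omega^j)\le\kappa\int_0^\infty\mathbb P[\Lambda_sF_s]\,ds.\tag{2.5}$$

*Proof:* We use induction on the number of rounds in the sums. Inequality (2.4) holds for round 0 alone. Suppose it holds for rounds $0,\dots,k$. A round starting at $s\le t$ passes at $t$ with probability $e^{-\kappa(t-s)}$, and continues its path according to $\mathbb P(\cdot\,|\mathcal F_s)$. By (2.2),

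$$\Lambda_0e^{-\kappa t}+\int_0^t\beta_s\Lambda_se^{-\kappa(t-s)}\,ds=\Lambda_t.$$

This proves the first bound in (2.5) for these rounds. The second follows because rounds end at rate $\kappa$.

Again by (2.2),

$$d\big((\Lambda_t-Z_t)e^{-H_t}\big)=-\kappa\Lambda_te^{-H_t}\,dt-e^{-H_t}\,dZ_t.$$

The differentiated process is nonnegative, so

$$\mathbb P\Big[\int_s^\infty\kappa\Lambda_te^{H_s-H_t}\,dt\,\Big|\,\mathcal F_s\Big]\le\Lambda_s-Z_s.$$

Combining this with (2.5) and the definition of step (b), rounds $1,\dots,k+1$ contribute to the left side of (2.4) at most

$$\mathbb P\Big[(\Lambda_0-1)F_0+\int_0^\infty h_s(\Lambda_s-Z_s)F_s\,ds\Big].$$

Adding $\mathbb P[F_0]$ for round 0 and using (2.2) completes the induction. $\square$

The induction also shows that the initial states of the rounds have laws absolutely continuous with respect to $(\delta_0+ds)\otimes\mathbb P$ on the progressive $\sigma$-field. Thus our functionals are almost surely defined along the procedure, and $\mathbb P$-martingales remain martingales during each step (a).

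By (2.4) and Lemma 2.1,

$$\mathbf E\,\#\{j:s_j\le T\}\le e+\int_0^T\mathbb Q[\beta_se^{\xi_s}]\,ds\le C(1+T).\tag{2.6}$$

Hence $s_j\to\infty$, and the kept paths stabilize to an infinite path $Y$. Call a step (b) with $s_{j+1}\le T$ a *fall*.

**Lemma 2.4.** *The law of $Y$ is $\mathbb Q$. Furthermore, when the current length is $t$, during step (a) or just before step (b), the conditional probability of a later fall is at most $G_t$.*

*Proof:* The second assertion is trivial for $t\le T$. Starting from a passage at $T$, let $V:=(1-w_t)G_t$, where $t$ is the current length, until the next fall. Let $V:=1$ from that fall on.

Since $dw=dZ/\Lambda+(\kappa-\beta)w\,dt$ and $h(1-w)=\beta$, the drift of $V$ during step (a) is $-\kappa wG$. Since $(e^HG)'=h(1-w)e^HG$ on $[T,\infty)$, the mean of $V$ after a step (b) from length $t$ is

$$\int_T^th_se^{H_s-H_t}(1-w_s)G_s\,ds+e^{H_T-H_t}=G_t.$$

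These steps occur at rate $\kappa$, so they contribute the drift $+\kappa wG$. Thus $V$ is a martingale with values in $[0,1]$, which proves the second assertion.

Fix $t>T$. After a passage at $T$, let $B$ be the event that a passage at $t$ precedes the next fall. Optional stopping gives, conditionally on the past,

$$\mathbf P(B)=w_T+\mathbf E[(1-w_t)G_t;B],$$

where $w_t$ and $G_t$ are evaluated at that passage at $t$. The event $B$ occurs for the last passage at $T$, at which the current path is $Y|_{[0,T]}$. Distinct passages at $T$ for which $B$ occurs lead to distinct passages at $t$. Summing and using (2.5), we obtain for $A\in\mathcal F_T$

$$\mathbf P(Y\in A)\le\mathbb P[\Lambda_Tw_T;A]+\mathbb P[\Lambda_tG_t].$$

The first term is $\mathbb Q(A)$. The second tends to 0 as $t\to\infty$, by Lemma 2.2. A probability measure dominated by another one is equal to it, and $T$ is arbitrary. $\square$

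*Proof of Theorem 1.2:* The conditional law of $X_{1/2}$ given $X_1$ has no atoms. A measurable function of $(X_{1/2},X_1)$ is therefore uniform and independent of $(X_t)_{t\ge1}$. Split it into countably many independent uniform variables, to be used for every randomization below, and discard $X|_{[0,1]}$.

Using Lemma A.1, wait until $X$ has law $\pi$. Perform step (a) by reading the next part of $X$. For step (b), use Lemma A.1 to wait until $X$ has conditional law $\nu_{t_j}$. This is possible since $\Phi(\nu_{t_j})<\infty$ almost surely. Then draw $s_{j+1}$ from its conditional law, under step (b), given the point reached. By the strong Markov property, the rounds have the prescribed law.

The output is $Y=X\circ\theta$, where $K$ consists of the reading times which are never discarded. Lemma 2.4 identifies its law, and (2.6) bounds the number of cuts.

Finally, $\theta(T)$ is the time of the last passage at $T$. A reading instant at length $t>T$, or a waiting period following it, can precede this passage only if there is a later fall. The waiting time in step (b) has conditional second moment at most $C\Phi(\nu_{t_j})^2$. Lemma 2.4, the conditional Cauchy–Schwarz inequality and (2.5) give

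$$\mathbf E[\theta(T)]\le C+C\int_0^\infty\mathbb P\Big[\Lambda_t\big(G_t+\Phi(\nu_t)\sqrt{G_t}\big)\Big]\,dt.$$

By Lemma 2.2 this is at most $C(1+T)$. $\square$

## 3. Obstructions to exact rejection

Since $K$ need not be adapted, the necessity part of Theorem 1.1 must rest on almost sure properties of paths. Write $\Gamma_L[f]:=L[f^2]-2fL[f]$.

**Lemma 3.1.** *If $M$ can be cut out of $L$, then $M\sim L$.*

*Proof:* Fix a smooth $f$ and a time $s$. Almost surely on $\{df(X_s)\ne0\}$,

$$\lim_{r\to0}\frac1{\ln(1/r)}\int_r^1\exp\Big(-\frac{(f(X_{s+u})-f(X_s))^2}{2u}\Big)\frac{du}u=\big(1+\Gamma_L[f](X_s)\big)^{-1/2}.\tag{3.1}$$

Indeed, the increment equals $B(A_u)+O(u)$ for a Brownian motion $B$, with $A'_u\to\Gamma_L[f](X_s)>0$. After a change of variable, (3.1) is the ergodic theorem for the Ornstein–Uhlenbeck process $e^{x/2}B(e^{-x})$.

By Fubini's theorem, almost surely (3.1) holds for almost every $s$ with $df(X_s)\ne0$. The same is true for $Y=X\circ\theta$, with $\Gamma_M$ in place of $\Gamma_L$.

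The map $\theta$ sends Lebesgue measure to its restriction to $K$. So for almost every $t$ with $df(Y_t)\ne0$, the time $s=\theta(t)$ satisfies (3.1) and is a density point of $K$. The substitution $u=\theta(t+u')-s$ sends $du'$ to $\mathbb 1_K(s+u)\,du$, and $u/u'\to1$. Moreover the complement of $K$ has zero logarithmic density at $s$. The limits for $X$ at $s$ and for $Y$ at $t$ therefore agree, which gives $\Gamma_M[f](Y_t)=\Gamma_L[f](Y_t)$. As $Y_t$ has full support for $t>0$, we conclude that $\Gamma_M=\Gamma_L$. $\square$

We also need two classical facts. For Euclidean Brownian motion, the second is due to Dvoretzky et al. (1950).

**Lemma 3.2.** *Let $X,Y$ be arbitrarily coupled diffusions with generators $L\sim M$. Almost surely, whenever $Y=X\circ\vartheta$ on an interval $[0,t]$, with $\vartheta$ continuous and increasing, we have $\vartheta(u)=\vartheta(0)+u$ on this interval.*

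*Proof:* For smooth $f$, count the successive moves of $f(X)$ between neighbouring points of $2^{-k}\mathbb Z$. Multiplied by $4^{-k}$, this count converges to $\int_0^\cdot\Gamma_L[f](X_s)\,ds$, locally uniformly in probability. The same holds for $Y$, and both convergences are almost sure along a subsequence. The counts for $Y$ on $[0,u]$ and for $X$ on $[\vartheta(0),\vartheta(u)]$ differ by at most one. Sum the limits over the coordinates $f$ of an isometric embedding, for which $\sum_f\Gamma_L[f]=n$. $\square$

**Lemma 3.3.** *If $n\ge4$, the range of an $L$-diffusion on a bounded interval is almost surely polar, and the diffusion is almost surely injective.*

*Proof:* Divide $[0,a]$ into equal intervals. The expected sum of the squared diameters of their images is bounded independently of the mesh. By Fatou's lemma, $X([0,a])$ has finite two-dimensional Hausdorff measure. It thus has zero capacity for the kernel $\operatorname{dist}^{2-n}$, which is comparable to the resolvent density, and it is polar. By the Markov property, $X((a,\infty))$ avoids $X([0,a])$ for every rational $a$. $\square$

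*Proof of Theorem 1.1:* Sufficiency is Theorem 1.2. Conversely, suppose $Y=X\circ\theta$ is an $M$-diffusion. Lemma 3.1 gives $M\sim L$. Assume $n\ge4$. Since $Y$ is continuous, a jump of $\theta$ would produce a double point of $X$. Hence $\theta$ is continuous, and Lemma 3.2 gives $Y=X_{\theta(0)+\cdot}$.

The long time averages of $f(X_t)g(X_{t+u})$ and $f(Y_t)g(Y_{t+u})$ then coincide, for all continuous $f,g$. By ergodicity, $\mu[fe^{uL}g]=\pi[fe^{uM}g]$. This forces $\mu=\pi$ and $M=L$, a contradiction. $\square$

## 4. On the cost of approximate rejection

We now work in the setting of Theorem 1.3 and abbreviate $\widetilde d:=\widetilde d(M,L)$. The paths available by cutting will be shown to form, in the limit, the following random tree.

A *branch* $b$ has a starting depth $s_b\in[0,T]$, a birth time $u_b\ge0$ and a path $\omega_b:[0,T]\to S$. The root has $s_0=u_0=0$, and its path is a Brownian motion from $x_0$. The children of $b$ are the points $(s,u)$ of an independent unit Poisson process on $(s_b,T)\times(u_b,\infty)$. The path of such a child follows $\omega_b$ up to depth $s$, and then continues as an independent Brownian motion.

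Given the genealogy, with its depths and birth times, every $\omega_b$ is a Brownian motion. Summing over generations gives, for $\lambda>0$,

$$\mathbf E\,\#\{b:u_b\le U\}=\sum_{k\ge0}\frac{(TU)^k}{(k!)^2}\le e^{2\sqrt{TU}},\qquad\mathbf E\sum_{b:\,s_b\le t}e^{-\lambda u_b}=e^{t/\lambda}.\tag{4.1}$$

**Proposition 4.1.** *Both iterated limits in Theorem 1.3 equal the supremum, over all couplings of this tree with $Y$, of*

$$\mathbf P\big(Y|_{[0,T]}=\omega_b\text{ for some }b\text{ with }u_b\le U\big).$$

*Proof:* We explore $X$ as follows. Put $\tau_0=s_0=0$. Given $(\tau_j,s_j)$, the $j$-th *piece* is $X$ on $[\tau_j,\tau_j+T-s_j]$, the time $\tau_j+r$ being assigned depth $s_j+r$. Its *extension* is $X$ on $[\tau_j+T-s_j,\tau_j+T+1]$. Let $\tau_{j+1}$ be the first time from $\tau_j+T+1$ on at which $X$ is within $\epsilon$ of the pieces $0,\dots,j$. The earliest nearest point determines a parent piece and the depth $s_{j+1}$.

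*Convergence of the exploration.* In the tree, order the branches by birth time. Given branches $0,\dots,j$, the next birth occurs after an exponential time of rate $\sum_{i\le j}(T-s_i)$, at an independent point which is uniform on their pieces $\omega_i|_{[s_i,T]}$. Prolong each of these pieces as a Brownian motion to total duration $T+1$. By Lemma 3.3, the prolonged pieces are simple arcs which meet only at the branching points.

We claim that for each $k$, the variables $p_\epsilon\tau_j$, $s_j$, the parents and the paths $X_{\tau_j+\cdot}|_{[0,T+1]}$, for $j\le k$, converge jointly in law to their counterparts in the tree. Suppose this holds for $k$. Each $X_{\tau_j+\cdot}$ is a Brownian motion, so (1.1) applies to all its rational time intervals. By Skorokhod's representation we may assume that the variables and these normalized capacities converge almost surely. Lemma A.2, applied from $X_{\tau_k+T+1}$, gives the limit law of the next hitting time and place. The limit place is almost surely not a branching point, so the parent and depth converge as well. The strong Markov property completes the induction.

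By (4.1), the number of pieces with $\tau_j\le U/p_\epsilon$ also converges, jointly with these variables, to a finite limit.

*Every branch can be cut out.* Take any coupling of the tree with $Y$. Couple the explorations to the tree so that they converge almost surely. If $Y=\omega_b$ with $u_b<U$, follow the ancestry of the corresponding piece, keeping each ancestor up to the depth at which its successor starts. These intervals are in chronological order, and each mismatch is at most $\epsilon$. For small $\epsilon$ they end before $U/p_\epsilon$, and the resulting path converges uniformly to $\omega_b$. The lower iterated limit is thus at least the supremum in the statement.

*Nothing else can be cut out.* Suppose the three conditions defining $\Pi_{\epsilon,\delta}$ hold. Consider only pieces with $\tau_j\le U/p_\epsilon$, and let $J$ be the union of their time intervals. If $\theta([0,T])\subset J$, put $t:=T$. Otherwise put $t:=\inf\{r:\theta(r)\notin J\}$. In both cases, $Y([0,t])$ lies within $\delta$ of the pieces.

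In the second case, $\theta(t)$ belongs to the time interval of an extension. Indeed, if $\theta(t)\in J$, right continuity makes it the final time of a piece. If $\theta(t)\notin J$, then $X_{\theta(t)}$ is within $\epsilon$ of an earlier piece, because $\theta(t-)\in J$. By construction this cannot happen during any $[\tau_k+T+1,\tau_{k+1})$. So in the second case $Y_t$ is also within $\delta$ of an extension.

Choose $\epsilon,\delta\to0$ and couplings along which the success probability tends to the upper iterated limit. By tightness, a subsequence yields a coupling of the tree with $Y$. With at least that limiting probability, there is $t\le T$ such that $Y([0,t])$ lies in the finite tree born before $U$, and either $t=T$ or $Y_t$ lies on an extension. In the latter case $Y_t$ is a tip $\omega_b(T)$.

By Lemma 3.3, $Y|_{[0,t]}$ is a simple arc starting at the root. It is therefore a reparametrization of an initial part of some $\omega_b$. By Lemma 3.2, the reparametrization is the identity. In both cases this gives $t=T$ and $Y|_{[0,T]}=\omega_b$. $\square$

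It remains to decide when the tree contains a sample of $Y$. Let $\mathbb P_x,\mathbb Q_x$ be the laws of the two diffusions from $x$, with density process $Z$. Solving $M\phi=\widetilde d-|v|^2/2$ and using (2.1), we can write

$$\ln Z_t=\widetilde d\,t+N'_t+O(1),\qquad\langle N'\rangle_t\le Ct,\tag{4.2}$$

where $N'$ is a continuous $\mathbb Q_x$-martingale and $O(1)$ is bounded by a constant. Hence

$$\forall\,a\in[0,1],\qquad\sup_x\mathbb P_x[Z_t^{1+a}]=\sup_x\mathbb Q_x[Z_t^a]\le Ce^{(a\widetilde d+Ca^2)t}.\tag{4.3}$$

For $c>0$, consider

$$W_t:=\sum_{b:\,s_b\le t}e^{-ct-u_b/c}Z_t(\omega_b),$$

which has mean one by (4.1). We treat it by the method of Biggins (1992) for additive martingales. This uses the inequality of von Bahr and Esseen (1965): for independent centred variables and $1\le q\le2$, we have $\mathbf E|\sum\eta_i|^q\le2\sum\mathbf E|\eta_i|^q$.

**Lemma 4.2.** *If $2c>\widetilde d$, there is $a\in(0,1)$ such that $\mathbf E[W_t^{1+a}]$ is bounded uniformly in $t$, in $T\ge t$ and in the starting point.*

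*Proof:* Let $m_k(t)$ be the second moment of $\sum e^{-u_b/c}$, the sum being over branches of generation at most $k$ with $s_b\le t$. The variance formula for Poisson sums and (4.1) give

$$m_{k+1}(t)\le e^{2ct}+\frac c2\int_0^tm_k(s)\,ds.$$

By induction $m_k(t)\le2e^{2ct}$. Minkowski's inequality, conditionally on the genealogy, then bounds $\mathbf E[W_r^2]$ uniformly in $r\le1$ and in the starting point.

Given the tree up to depth $t$, we have

$$W_{t+r}-W_t=\sum_{b:\,s_b\le t}e^{-ct-u_b/c}Z_t(\omega_b)\,(W_r^{(b)}-1),$$

where the $W^{(b)}$ are independent versions of $W$ started from the points $\omega_b(t)$. For $r\le1$, the von Bahr–Esseen inequality, (4.1) and (4.3) yield

$$\mathbf E|W_{t+r}-W_t|^{1+a}\le C\exp\Big[t\Big(-(1+a)c+\frac c{1+a}+a\widetilde d+Ca^2\Big)\Big].$$

The coefficient of $t$ is $a(\widetilde d-2c)+O(a^2)$, which is negative for small $a$. Summing the $L^{1+a}$ norms of the increments proves the lemma. $\square$

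*Proof of Theorem 1.3:* Proposition 4.1 gives the first assertion and reduces the second to the tree.

Suppose $2\sqrt\rho<\widetilde d$. Choose $r$ strictly between these numbers, and let $A:=\{Z_T\ge e^{rT}\}$. Then $\mathbb P_{x_0}(A)\le e^{-rT}$, while $\mathbb Q_{x_0}(A)\to1$ by (4.2). By (4.1),

$$\Pi(T,\rho T)\le\mathbb Q_{x_0}(A^c)+e^{(2\sqrt\rho-r)T}\longrightarrow0.$$

Suppose now $2\sqrt\rho>\widetilde d$, and choose $c$ with $\widetilde d/2<c<\sqrt\rho$. For $k\ge1$ and $T\ge1$, let $\mathcal C$ be the set of children $i$ of the root with $s_i\le1/k$ and $u_i\le k^2$. Its size is Poisson with mean $k$. If $b$ equals or descends from $i\in\mathcal C$, put

$$q_b:=k^{-1}e^{-c(T-s_i)-(u_b-u_i)/c},$$

and put $q_b:=0$ for all other branches. Then $\mathbf E\sum q_b=1$, and

$$\overline W:=\sum_bq_bZ_T(\omega_b)=\frac1k\sum_{i\in\mathcal C}Z_{s_i}(\omega_0)\,W^{(i)}_{T-s_i}.$$

The $W^{(i)}$ are conditionally independent with mean one. By Lemma 4.2 and the von Bahr–Esseen inequality, replacing them by 1 changes $\overline W$ by $O(k^{-a/(1+a)})$ in $L^1$. Replacing the resulting sum by 1 costs $O(k^{-1/2})$. Hence $\mathbf E|\overline W-1|\to0$ as $k\to\infty$, uniformly in $T$.

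Choose $\eta\in(0,1/c)$ with $c^2/(1-c\eta)<\rho$. By (4.1), for fixed $k$,

$$\mathbf E\sum_{b:\,u_b>\rho T}q_b\le\exp\Big[\eta k^2+\eta T\Big(\frac{c^2}{1-c\eta}-\rho\Big)\Big]\xrightarrow[T\to\infty]{}0.\tag{4.4}$$

Select a branch $b$ with $u_b\le\rho T$ with probability $q_bZ_T(\omega_b)/\max(1,\overline W)$, and select nothing with the remaining probability. Since the $q_b$ depend only on the genealogy, the defective law of the selected path is dominated by $\mathbb Q_{x_0}$ on $\mathcal F_T$. Its mass is at least $\mathbf E\min(1,\overline W)$ minus the left side of (4.4). When nothing is selected, draw $Y$ from the normalized remainder of $\mathbb Q_{x_0}$. This is a coupling as in Proposition 4.1. Letting $T\to\infty$ and then $k\to\infty$ gives $\Pi(T,\rho T)\to1$. $\square$

*Remark 4.3.* Theorem 1.3 is proved only for Brownian exploration of the flat torus, and with the stated order of limits. We have not determined the cost per unit time at fixed $\epsilon$, nor the best constant in Theorem 1.2.

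## Appendix 1: stopping at a prescribed law

The following is a quantitative case of the embedding theorem of Rost (1971), with $\Phi$ and $\mu$ as in Section 2.

**Lemma A.1.** *If $\Phi(\nu)<\infty$, then from any starting point the $L$-diffusion admits a randomized stopping time $\tau$ such that $X_\tau$ has law $\nu$ and $\mathbf E[\tau^2]\le C\Phi(\nu)^2$. The rule can be chosen universally measurable in $\nu$.*

*Proof:* Put $a:=1/(2\Phi(\nu))$. We first construct one attempt, for $X$ started from $\mu$.

Suppose $\nu=f\mu$ with $f$ smooth. Let $L^*$ be the adjoint of $L$ in $L^2(\mu)$, and let $\phi:=(1-L^*)^{-1}f$, so that $a\phi\le1/2$. Stop with failure at rate 1, and with success at rate $k(X_t)$, where $k:=af/(1-a\phi)$. The mean occupation density before stopping is the unique solution $\psi$ of $(1+k-L^*)\psi=1$, namely $\psi=1-a\phi$. The place of success thus has defective law $k\psi\mu=a\nu$.

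For general $\nu$, apply this to $\nu e^{\delta L}$ with the same $a$, which is allowed because $\Phi(\nu e^{\delta L})\le\Phi(\nu)$. The joint laws of the path, the stopping time and the success indicator are tight. With the law of the path fixed, randomized stopping rules are closed under weak limits (Baxter and Chacon, 1977). Letting $\delta\to0$ along a subsequence and using continuity of paths, we obtain an attempt whose place of success has defective law $a\nu$. Its duration is stochastically dominated by a unit exponential variable. These requirements define a Borel set of pairs consisting of $\nu$ and a joint law, so von Neumann's selection theorem provides a universally measurable choice.

The transition kernel at time 1 dominates a positive multiple of $\mu$. Doeblin's splitting therefore brings $X$ to law $\mu$, from any point, in a geometric time. Alternate this operation with attempts until one succeeds. The final place has law $\nu$. Each cycle has bounded conditional second moment, so Minkowski's inequality gives

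$$\|\tau\|_2\le C\sum_{j\ge0}(1-a)^{j/2}\le C\,\Phi(\nu).\qquad\square$$

## Appendix 2: hitting thin sausages

Here $S=\mathbb R^n/\mathbb Z^n$ with $n\ge4$, and $\epsilon\to0$ along a sequence. We are given finitely many deterministic continuous paths $\gamma_i^\epsilon$ on $[0,T+1]$, converging uniformly to $\gamma_i$, and lengths $l_i^\epsilon\to l_i\in(0,T]$. We make two assumptions:

- the $\gamma_i$ are injective, and any two of their ranges meet in finitely many points;
- for every rational interval $J\subset[0,T+1]$, the closed $\epsilon$-neighbourhood of a lift of $\gamma_i^\epsilon(J)$ to $\mathbb R^n$ has capacity $(|J|+o(1))p_\epsilon$.

By monotonicity, the second assumption extends to intervals in $[0,T]$ with converging endpoints. Let $A_\epsilon$ be the closed $\epsilon$-neighbourhood of $\bigcup_i\gamma_i^\epsilon([0,l_i^\epsilon])$, and put

$$\nu:=\sum_i\int_0^{l_i}\delta_{\gamma_i(s)}\,ds,\qquad l:=\sum_il_i.$$

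**Lemma A.2.** *Let $x_\epsilon\to x\notin\operatorname{supp}\nu$, and let $\tau$ be the hitting time of $A_\epsilon$ by a Brownian motion $X$ from $x_\epsilon$. Then $(p_\epsilon\tau,X_\tau)$ converges in law to an independent pair, consisting of an exponential variable of rate $l$ and a point with law $\nu/l$.*

*Proof:* Let $g(z,y)$ be the Euclidean Green function evaluated at distance $\operatorname{dist}(z,y)$, and let $g_\lambda$ be the resolvent density on the torus. Splitting the time integral defining $g_\lambda$ at a small fixed time gives, for every $\eta>0$ and uniformly in $\lambda\in(0,1]$,

$$(1-\eta)g-C_\eta\le g_\lambda-1/\lambda\le g+C.$$

Fix $\alpha>0$, take $\lambda=\alpha p_\epsilon$, and set $m_\epsilon(dz):=\mathbf E[e^{-\lambda\tau};X_\tau\in dz]$. Pass to a subsequence along which $m_\epsilon$ converges weakly to some $m$, and let $k:=(1-m(S))/\alpha$.

Every point of $A_\epsilon$ is regular, since it belongs to a closed ball contained in $A_\epsilon$. Hence $g_\lambda(x_\epsilon,y)=\int g_\lambda(z,y)\,m_\epsilon(dz)$ for $y\in A_\epsilon$. Multiplying by $p_\epsilon$ and using the bounds above, we get

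$$p_\epsilon\int g(z,y)\,m_\epsilon(dz)\longrightarrow k\qquad\text{uniformly in }y\in A_\epsilon.\tag{A.1}$$

Let $J_\epsilon\subset[0,l_i^\epsilon]$ be closed intervals converging to $J$. Take them short enough that the $\epsilon$-neighbourhood $B_\epsilon$ of $\gamma_i^\epsilon(J_\epsilon)$ lies in a ball of radius $1/10$. The Newtonian equilibrium measure $e_\epsilon$ of $B_\epsilon$ has mass $(|J|+o(1))p_\epsilon$. Its potential $ge_\epsilon$ equals 1 on $B_\epsilon$, is at most 1 nearby, and is $O(p_\epsilon)$ at any fixed positive distance from $\gamma_i(J)$. Integrating (A.1) against $e_\epsilon/p_\epsilon$ gives $m_\epsilon[ge_\epsilon]\to k|J|$, and therefore

$$\limsup m_\epsilon(B_\epsilon)\le k|J|\le m(\gamma_i(J)).$$

Summing the left inequality over partitions of the $[0,l_i^\epsilon]$ gives $m(S)\le kl$. Applying the right inequality to disjoint subarcs gives $m\ge k\nu$. Thus $m=k\nu$, and the definition of $k$ yields $m=\nu/(\alpha+l)$. This holds for every subsequential limit and every $\alpha>0$, and it is the Laplace transform of the announced law. $\square$
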